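# When Explanations Fade Slowly: Tight Convergence Rates for the $z^+$-Rule in Random Residual Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The $z^+$-rule explains a prediction by backpropagating relevance through a chain of non-negative matrices. Sixt, Granz and Landgraf traced its class insensitivity to the convergence of this chain to rank one, and gave a rate that is exponential in the depth $L$. We show that this rate does not extend to random residual networks when each addition splits relevance in proportion to its summands. For arbitrary branches with symmetrically distributed outputs, the expected distance between the explanations of two random output neurons is at least $\exp(-5\Gamma^{2/3}L^{1/3})-1/n$. Here $n$ is the width and $e^\Gamma$ is a moment bound on the growth of the activations. The exponent is optimal up to a constant factor. For branches made of one normalized Gaussian layer, we determine the convergence as $n\to\infty$. The chain becomes close to rank one abruptly, at depth $L_*=\frac{4}{27\pi}\log^3 n$. For $1\ll L\le L_*/3$, the saliency maps of two classes differ by $\exp(-(\frac32+o(1))(\pi L/2)^{1/3})$. From $L_*$ up to any polynomial depth, the ratio of the top two singular values is $\exp(-\Theta(\sqrt{L/\log n}))$.

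## 1 Introduction

An attribution method should tell us which parts of an input led to a prediction. At a minimum, its saliency map should change when we explain another class or randomize the last layer (Adebayo et al., 2018).

Sixt et al. (2020) found that many modified backpropagation (BP) methods fail this test. Their main example is the $z^+$-rule, which underlies LRP$_{\alpha1\beta0}$, Deep Taylor Decomposition and Excitation BP (Bach et al., 2015; Montavon et al., 2017; Zhang et al., 2018). The rule multiplies one non-negative matrix per layer. Once the product is close to rank one, every class receives nearly the same map. Assuming a uniform lower bound on the inner products of the columns, they derive an exponential rate of convergence. They also observe convergence on a ResNet-50.

An identity shortcut lets relevance pass a block without being mixed. Does this merely change the constant in the exponential rate?

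We show that, at random initialization and with proportional splitting at the additions, it changes the form of the rate. Our first result is a lower bound for any branch architecture with symmetrically distributed outputs and any non-negative conservative rule inside the branches. If the activations grow polynomially, the expected distance between explanations is at least $\exp(-O(L^{1/3}\log^{2/3}L))-1/n$. In this class, a width-independent exponential rate requires exponentially growing activations.

We then evaluate the tests of Sixt et al. analytically on a wide ResNet with one normalized Gaussian layer per branch. Without shortcuts, this network converges exponentially. With shortcuts, class sensitivity first decays with the cube root of the depth in the exponent. The cosine similarity convergence (CSC) metric jumps from 0 to 1 at a depth of order $\log^3 n$. We obtain the exact constant in both statements. Beyond that depth, and up to any polynomial in $n$, the exponent has order $\sqrt{L/\log n}$.

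## 2 Theoretical Analysis

**Notation** We consider $L$ residual blocks of width $n$ (He et al., 2016). For a fixed input $h_0=x$ with positive entries,

$$h_l=[h_{l-1}+g_l]^+, \tag{1}$$

where $g_l$ is the output of the $l$-th branch and $[u]^+=u^+=\max(0,u)$. Coordinates are written $h_{l,i}$, matrix entries $M[j,i]$, and one-hot vectors $e_i$. A matrix is *stochastic* if it is non-negative and its columns sum to one. Its singular values are $\sigma_1\ge\sigma_2\ge\dots$. Logarithms are natural.

For a stochastic matrix $C$, the mean and the largest distance between columns are

$$\Delta(C)=\frac1{n^2}\sum_{i,k}\tfrac12\|Ce_i-Ce_k\|_1,\qquad \tau(C)=\max_{i,k}\tfrac12\|Ce_i-Ce_k\|_1 .$$

Both vanish exactly when $C$ has rank one.

### 2.1 The $z^+$-Rule in Residual Blocks

At the addition in (1), neuron $i$ sends the share

$$d_{l,i}=\frac{h_{l-1,i}}{h_{l-1,i}+\psi(g_{l,i})} \tag{2}$$

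of its relevance through the shortcut. We set $d_{l,i}=0$ if $h_{l-1,i}=0$. Applying the $z^+$-rule to the addition gives $\psi(g)=g^+$. The ratio-based splitting of Otsuki et al. (2024) has $\psi(g)=|g|$. All our theorems cover both choices.

The remaining relevance enters the branch, where a stochastic matrix $Z_l$ redistributes it. With $D_l=\operatorname{diag}(d_l)$, the matrix of a block and the matrix chain are

$$B_l=D_l+Z_l(I-D_l),\qquad C_{s,t}=B_{s+1}\cdots B_t,\qquad C_L=C_{0,L}.$$

Column $i$ of $C_L$ is the saliency map of neuron $i$ in the last block. The share of relevance that uses only shortcuts is

$$S_{s,t}(i)=\prod_{l=s+1}^t d_{l,i},\qquad S_L=S_{0,L}.$$

Since all terms are non-negative, $C_{s,t}[i,i]\ge S_{s,t}(i)$.

### 2.2 Arbitrary Branches

We call the branches *symmetric* if, for all $l$ and $i$, the law of $g_{l,i}$ given $g_1,\dots,g_{l-1}$ is symmetric about zero. This holds whenever each branch ends in a linear layer whose parameters are drawn symmetrically and independently of the other layers. What precedes that layer is unrestricted. It may include convolutions, attention, normalization and depth-dependent gains.

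**Theorem 1.** *Let the branches be symmetric and let $1\le\Gamma\le L$. Suppose that $\mathbb E(h_{L,i}/x_i)^q\le e^{q\Gamma}$ for all $i$, where $q=4(L/\Gamma)^{1/3}$. Then for all stochastic matrices $Z_1,\dots,Z_L$, which may depend on the whole network,*

$$\mathbb E\,\Delta(C_L)\ \ge\ \exp\!\big(-5\,\Gamma^{2/3}L^{1/3}\big)-\frac1n .$$

The proof is in Appendix A. For every $n$, $L$ and $\Gamma$, the same appendix gives an example with ratio-based splitting in which $\Delta(C_L)\le\exp(-\frac13\Gamma^{2/3}L^{1/3})$.

If $x_i\ge1$ and the branch outputs are sub-Gaussian with a bounded scale, the triangle inequality allows $\Gamma=O(\log L)$. In the other direction, a bound $\mathbb E\Delta(C_L)\le e^{-cL}$ that holds at all widths forces $\Gamma=\Omega(L)$.

## 3 Evaluation

**Setup** We evaluate the rule analytically on the *Gaussian ResNet*. Its input is any $x\in[1,2]^n$, and its branches are

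$$g_l=W_l\,h_{l-1}/\|h_{l-1}\|_2 ,$$

where all entries of all $W_l\in\mathbb R^{n\times n}$ are independent standard Gaussians. This is RMS normalization followed by a dense layer with weight variance $1/n$. The backward pass treats the normalizing factor as a constant, so the $z^+$-rule gives

$$Z_l[j,i]=\frac{W_l[i,j]^+\,h_{l-1,j}}{N_{l,i}},\qquad N_{l,i}=\sum_j W_l[i,j]^+\,h_{l-1,j}.$$

If $h_{l-1}=0$, we feed a fixed unit vector to $W_l$. If $N_{l,i}=0$, we use the uniform column.

Let $a=\mathbb E\psi(g)$ for $g\sim\mathcal N(0,1)$, and put

$$\kappa=\tfrac32(\pi a)^{2/3},\qquad L_*=\frac{\log^3n}{4\kappa^3}.$$

| Splitting | $\kappa$ | $L_*$ |
|---|---|---|
| $z^+$-rule | $\frac32(\pi/2)^{1/3}$ | $\frac{4}{27\pi}\log^3n$ |
| ratio-based | $\frac32(2\pi)^{1/3}$ | $\frac{1}{27\pi}\log^3n$ |

**Random Logit** We add two logits with independent standard Gaussian weight vectors $w,w'$. The $z^+$-rule starts from $r=w^+\odot h_L/\langle w^+,h_L\rangle$ for the first and from the analogous $r'$ for the second. We measure $\|C_Lr-C_Lr'\|_1$. The same quantity describes the sanity check in which the last layer is redrawn.

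**Cosine Similarity Convergence** Following Sixt et al., we backpropagate two independent vectors $v,v'\sim\mathcal N(0,I)$. The CSC is the absolute cosine similarity of $C_Lv$ and $C_Lv'$. It is governed by the stable rank $\operatorname{sr}(C_L)=\|C_L\|_F^2/\sigma_1^2$.

**Convergence Speed** Once the CSC is close to one, we follow the remaining convergence through the ratio $\sigma_2/\sigma_1$.

## 4 Results

All results in this section concern the Gaussian ResNet as $n\to\infty$. "With high probability" means with probability tending to one.

**Theorem 2 (random logit).** *If $L\to\infty$ and $L\le L_*/3$, then with high probability*

$$\|C_Lr-C_Lr'\|_1=\exp\!\big(-(\kappa+o(1))\,L^{1/3}\big).$$

**Theorem 3 (CSC).** *Fix $\gamma>0$ and let $L=\lfloor\gamma L_*\rfloor$.*

1. *If $\gamma<1$, then $\operatorname{sr}(C_L)=n^{1-\gamma^{1/3}+o(1)}$ with high probability, and the CSC tends to 0 in probability.*
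2. *If $\gamma>1$, then $\operatorname{sr}(C_L)\le1+n^{-c}$ with high probability for some $c=c(\gamma)>0$, and the CSC tends to 1 in probability.*

**Theorem 4 (convergence speed).** *For every $A\ge1$ there are $c,K>0$ such that, for $L_*\le L\le n^A$, with high probability*

$$\exp\!\Big(-K\sqrt{L/\log n}\Big)\ \le\ \frac{\sigma_2(C_L)}{\sigma_1(C_L)}\ \le\ \exp\!\Big(-c\sqrt{L/\log n}\Big).$$

The proofs are in Appendices B–E. The intuition is as follows. Each activation performs a random walk that is clipped at zero. A neuron at height $H$ loses a share of about $a/H$ per block. A typical neuron has height $\sqrt L$, but typical neurons do not determine the rate. A fraction $e^{-\Theta(H^2/L)}$ of the neurons climbs to height $H$, and each of them keeps a share $e^{-\Theta(L/H)}$. The product is largest for $H\asymp L^{2/3}$, which gives the cube root.

Among $n$ neurons, the highest reaches only about $\sqrt{L\log n}$. Beyond depth $\log^3n$ this is smaller than $L^{2/3}$, and the exponent becomes $L/\sqrt{L\log n}$. At large depths the shortcut term is also much smaller than the other entries of the chain, which could cancel it. The main step in Theorem 4 rules out this cancellation. It varies two weights so that the explanation changes while the forward pass stays fixed.

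## 5 Discussion

**Plain networks and symmetric splitting** With high probability, any two columns of each $Z_l$ have a constant amount of mass in common (Lemma 2). That estimate also holds for the plain network $h_l=[g_l]^+$, so there $\tau(Z_1\cdots Z_L)\le e^{-cL}$ for $L\le n^A$. It gives the same bound in the Gaussian ResNet if (2) is replaced by the symmetric split $d_{l,i}=\frac12$. The rule used at the additions therefore decides whether the convergence is exponential.

**What survives** In the range of Theorem 2, the proof shows that the difference between two classes is dominated by the diagonal term $\operatorname{diag}(S_L)(r-r')$. This relevance has bypassed every branch. Slow convergence is thus no evidence that the map explains what the branches compute.

**Limitations** Our results concern random weights and identity shortcuts. They do not conflict with the measurements of Sixt et al. on a trained ResNet-50, which also contains projection shortcuts. Theorem 1 is informative only while its first term exceeds $1/n$. Theorems 2–4 use one dense layer per branch, and we do not treat depths that are superpolynomial in $n$. The constants are asymptotic and are not numerical predictions for practical widths.

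## 6 Related Work

**Limitations of attribution** The closest work is Sixt et al. (2020), from which we take the matrix chain and the tests. Nie et al. (2018) analyze Guided BP in random networks, and Sixt and Landgraf (2022) examine the derivation of Deep Taylor Decomposition. Binder et al. (2023) show that shortcuts preserve part of an explanation when a branch is randomized. Otsuki et al. (2024) compare splitting rules experimentally. The reading of the $z^+$-rule as a Markov chain is due to Zhang et al. (2018), and Zimmermann et al. (2026) extend it to signed rules. We know of no earlier lower bound or sharp rate for the rank-one convergence of relevance in residual networks.

**Shortcuts and depth** Shortcuts combined with normalization are known to replace exponential degradation of signals and gradients by power laws (Balduzzi et al., 2017; Labatie, 2019). Their effect on the rank of features and Jacobians is studied by Dong et al. (2021), Noci et al. (2022) and Everett (2026). The relevance chain differs from the Jacobian because its shortcut weight (2) depends on the activation of each individual neuron.

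**Mathematical tools** Products of non-negative matrices are a classical subject (Dobrushin, 1956; Hajnal, 1976; Seneta, 2006). Stretched-exponential decay, with exponent $1/3$ for a Coulomb potential, is known for Schrödinger operators with slowly decreasing positive potentials (Yafaev, 1982; Nakamura, 1994). Lemma 1 below is a discrete counterpart, which we prove directly. Its optimal path is a radial Kepler orbit; see Gordon (1977) for the minimizing property of such orbits.

## 7 Conclusion

The exponential convergence of the $z^+$-rule does not carry over to random residual networks with proportional splitting and polynomially growing activations. In the Gaussian ResNet the chain still converges, but it needs order $\log^3n$ blocks, and the rate is a stretched exponential at every polynomial depth. Whether training preserves the rare large activations behind this behavior remains open.

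## References

- Adebayo, J., et al. Sanity checks for saliency maps. *NeurIPS*, 2018.
- Bach, S., et al. On pixel-wise explanations for non-linear classifier decisions by layer-wise relevance propagation. *PLoS ONE*, 2015.
- Balduzzi, D., et al. The shattered gradients problem. *ICML*, 2017.
- Binder, A., et al. Shortcomings of top-down randomization-based sanity checks for evaluations of deep neural network explanations. *CVPR*, 2023.
- Dobrushin, R. L. Central limit theorem for nonstationary Markov chains. *Theory Probab. Appl.*, 1956.
- Dong, Y., Cordonnier, J.-B., and Loukas, A. Attention is not all you need. *ICML*, 2021.
- Everett, K. Transforming rank: How architecture navigates the spectral pathologies of depth. arXiv:2607.14018, 2026.
- Gordon, W. B. A minimizing property of Keplerian orbits. *Amer. J. Math.*, 1977.
- Hajnal, J. On products of non-negative matrices. *Math. Proc. Cambridge Philos. Soc.*, 1976.
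- He, K., et al. Deep residual learning for image recognition. *CVPR*, 2016.
- Labatie, A. Characterizing well-behaved vs. pathological deep neural networks. *ICML*, 2019.
- Montavon, G., et al. Explaining nonlinear classification decisions with deep Taylor decomposition. *Pattern Recognition*, 2017.
- Nakamura, S. Low energy asymptotics for Schrödinger operators with slowly decreasing potentials. *Comm. Math. Phys.*, 1994.
- Nie, W., Zhang, Y., and Patel, A. A theoretical explanation for perplexing behaviors of backpropagation-based visualizations. *ICML*, 2018.
- Noci, L., et al. Signal propagation in transformers: Theoretical perspectives and the role of rank collapse. *NeurIPS*, 2022.
- Otsuki, S., et al. Layer-wise relevance propagation with conservation property for ResNet. arXiv:2407.09115, 2024.
- Seneta, E. *Non-negative Matrices and Markov Chains*. Springer, 2006.
- Sixt, L., Granz, M., and Landgraf, T. When explanations lie: Why many modified BP attributions fail. *ICML*, 2020. Revised version: arXiv:1912.09818.
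- Sixt, L., and Landgraf, T. A rigorous study of the deep Taylor decomposition. arXiv:2211.08425, 2022.
- Yafaev, D. R. The low energy scattering for slowly decreasing potentials. *Comm. Math. Phys.*, 1982.
- Zhang, J., et al. Top-down neural attention by excitation backprop. *IJCV*, 2018.
- Zimmermann, J. P., et al. Playing the network backward: A game-theoretic attribution framework. arXiv:2605.06212, 2026.

## A Proof of Theorem 1

**Example** Use ratio-based splitting, and let all entries of each $Z_l$ equal $1/n$. Let $g_{l,i}=\pm\varepsilon h_{l-1,i}$ with independent fair signs and $\varepsilon=\frac12(\Gamma/L)^{2/3}$. Then

$$\mathbb E(h_{L,i}/x_i)^q\le\cosh(q\varepsilon)^L\le e^{q^2\varepsilon^2L/2}=e^{q\Gamma/2},$$

so the theorem applies. Every share equals $1/(1+\varepsilon)$. Hence $\Delta(C_L)\le(1+\varepsilon)^{-L}\le\exp(-\frac13\Gamma^{2/3}L^{1/3})$.

**Proof sketch** (1) The distance between columns is controlled by the shortcut shares. (2) A high power of the activation makes up for almost all of the share lost in a block. (3) The moment bound removes this power.

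**Proof** **(1)** For probability vectors, half the $\ell_1$ distance is at least the difference in any one coordinate. Thus $\frac12\|C_Le_i-C_Le_k\|_1\ge C_L[i,i]-C_L[i,k]$. Summing over $i$ and $k$ gives

$$\Delta(C_L)\ge\frac{\operatorname{tr}C_L-1}{n}\ge\frac1n\sum_iS_L(i)-\frac1n .$$

**(2)** Fix a neuron and drop its index. Let $\lambda=q/2\ge2$. Condition on the earlier branch outputs and on $|g_l|$. The sign of $g_l$ is then fair. If $h_{l-1}>0$, put $y=|g_l|/h_{l-1}$. Since $d_l\ge1/(1+y)$, the conditional mean of $d_l(h_l/h_{l-1})^\lambda$ is at least

$$\frac{(1+y)^\lambda+([1-y]^+)^\lambda}{2(1+y)}\ \ge\ \frac{1+\lambda^2y^2/8}{1+y}\ \ge\ \frac1{1+2/\lambda^2}.$$

The first inequality uses $(1+y)^\lambda\ge1+\lambda y+\lambda^2y^2/4$ and $([1-y]^+)^\lambda\ge1-\lambda y$. The second uses $y\le\lambda^2y^2/8+2/\lambda^2$.

So the conditional mean of $d_lh_l^\lambda$ is at least $e^{-2/\lambda^2}h_{l-1}^\lambda$. This is trivially true if $h_{l-1}=0$. By induction,

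$$\mathbb E\big[S_L\,(h_L/x)^\lambda\big]\ge e^{-2L/\lambda^2}.$$

**(3)** By $S_L\le1$ and the Cauchy–Schwarz inequality,

$$\mathbb ES_L\ge\mathbb ES_L^2\ge\exp\!\big(-4L/\lambda^2-2\lambda\Gamma\big)=\exp\!\big(-5\Gamma^{2/3}L^{1/3}\big).\qquad\square$$

## B The Shortcut Share of a Neuron

From now on we work in the Gaussian ResNet. Given $W_1,\dots,W_{l-1}$, the vector $g_l$ is standard Gaussian. Hence all $g_{l,i}$ are independent standard Gaussians, and $(g_k)_{k>l}$ is independent of $W_1,\dots,W_l$. In particular, the activations and shares of different neurons are independent at every width. In this appendix we drop the neuron index.

**Lemma 1.** *Fix $p>0$. As $L\to\infty$, uniformly in $h_0\in[1,2]$, both $\mathbb E[S_L^p]$ and $\mathbb E[S_L^p\,\mathbf 1\{h_L\ge1\}]$ are of the form $\exp(-(\kappa p^{2/3}+o(1))L^{1/3})$.*

**Proof sketch** (1) We construct an exponential supermartingale. (2) Sorting paths by their maximum gives the upper bound. (3) We describe the optimal path. (4) Tilting the walk towards it gives the lower bound.

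**Proof** **(1)** Fix $0<b<pa$. As $u\downarrow0$, we have $\mathbb E(1+u\psi(g))^{-p}=1-pau+O(u^2)$. So there is an integer $M\ge1$ such that this mean is at most $e^{-bu}$ for $0\le u\le1/M$.

For $\theta\ge0$, the variable $\psi(g+\theta)$ stochastically dominates $\psi(g)$, for both choices of $\psi$. For such $u$ and $\theta$,

$$\mathbb E\big[(1+u\psi(g))^{-p}e^{\theta g-\theta^2/2}\big]=\mathbb E(1+u\psi(g+\theta))^{-p}\le e^{-bu}.$$

Put $y_l=h_l+M$, so that $d_l\le(1+\psi(g_l)/y_{l-1})^{-1}$. If each $\theta_l\ge0$ depends only on $g_1,\dots,g_{l-1}$, successive conditioning gives

$$\mathbb E\Big[S_L^p\exp\sum_{l=1}^L\Big(\theta_lg_l-\frac{\theta_l^2}2+\frac b{y_{l-1}}\Big)\Big]\le1. \tag{3}$$

**(2)** For an integer $Y>M$, let $\mathcal E_Y$ be the event that $S_L>0$ and $Y-1\le\max_{l<L}y_l<Y$. Define

$$\phi(y)=\int_0^y\sqrt{2b\,[1/z-1/Y]^+}\,dz .$$

This function is concave and non-decreasing. It satisfies $\phi(y)\le2\sqrt{2by}$ and $\phi(Y)=\pi\sqrt{bY/2}$. Let $T$ be the first $l\ge0$ with $y_l\ge Y-1$, and choose $\theta_l=\phi'(y_{l-1})\mathbf 1\{l\le T\}$.

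On $\mathcal E_Y$, we have $b/y_{l-1}-\theta_l^2/2\ge b/Y$ for all $l\le L$. Also $T<L$, and $S_L>0$ means that $h_0,\dots,h_{L-1}>0$. Thus $g_l=y_l-y_{l-1}$ for $l\le T$. Concavity gives

$$\sum_l\theta_lg_l\ge\phi(y_T)-\phi(y_0)\ge\phi(Y)-\phi(1)-\phi(M+2).$$

By (3), $\mathbb E[S_L^p\mathbf 1_{\mathcal E_Y}]\le K_be^{-F(Y)}$, where $K_b$ does not depend on $Y$ or $L$ and

$$F(Y)=\pi\sqrt{bY/2}+bL/Y\ \ge\ \tfrac32(\pi b)^{2/3}L^{1/3}.$$

The last step is the AM–GM inequality. For $0<\varepsilon<1$ it follows that

$$F(Y)\ge(1-\varepsilon)\tfrac32(\pi b)^{2/3}L^{1/3}+\varepsilon\pi\sqrt{bY/2}.$$

The second term makes the sum over $Y$ converge. Letting $\varepsilon\downarrow0$ and $b\uparrow pa$ proves the upper bound.

**(3)** Put $H=2(pa/\pi^2)^{1/3}$ and define $f$ on $[0,1]$ by

$$f\Big(\frac{\eta-\sin\eta}{\pi}\Big)=\frac H2(1-\cos\eta),\qquad0\le\eta\le\pi .$$

Its derivative is $\frac{\pi H}2\cot(\eta/2)$. So $f$ is increasing and concave, and $f(t)\ge ct^{2/3}$ for some $c>0$. Substitution gives $\int_0^1f'^2=\pi^2H^2/4$ and $\int_0^11/f=2/H$. Hence

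$$\frac12\int_0^1f'^2+pa\int_0^1\frac1f=\kappa p^{2/3}. \tag{4}$$

Now set $m_l=L^{2/3}f(l/L)\ge cl^{2/3}$ and $\theta_l=m_l-m_{l-1}$. The Cauchy–Schwarz inequality, monotonicity and concavity give, in turn,

$$\sum_{l=1}^L\theta_l^2\le L^{1/3}\!\int_0^1f'^2,\qquad\sum_{l=1}^L\frac1{m_l}\le L^{1/3}\!\int_0^1\frac1f,\qquad\frac{\theta_l}{m_{l-1}}\le\frac1{l-1}\quad(l\ge2).$$

**(4)** Let $Q$ be the law under which $g_l=\theta_l+\xi_l$ with independent standard Gaussians $\xi_l$. The density of the original law with respect to $Q$ is $\exp(-\sum\theta_l\xi_l-\frac12\sum\theta_l^2)$.

Fix $0<\varepsilon<1$. Let $\mathcal A$ be the event that $\xi_1+\dots+\xi_l\ge-\varepsilon cl^{2/3}$ for all $l\le L$. Its probability under $Q$ is bounded below independently of $L$. Indeed, by the law of the iterated logarithm, $\inf_{l\ge1}(\xi_2+\dots+\xi_l+\varepsilon cl^{2/3})$ is almost surely finite, and $\xi_1$ is independent of it and unbounded.

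On $\mathcal A$ we have $h_l\ge(1-\varepsilon)m_l$. So $h_L\ge1$ for large $L$, and

$$-\log S_L\le\theta_1+\psi(\xi_1)+\sum_{l=2}^L\frac{\theta_l+\psi(\xi_l)}{(1-\varepsilon)m_{l-1}}.$$

Under $Q$, the right side has mean at most $\frac a{1-\varepsilon}L^{1/3}\int_0^11/f+O(L^{1/6})$. Its variance is $O(1)$, since $\sum m_l^{-2}=O(1)$. The sum $\sum\theta_l\xi_l$ is centered and has variance $O(L^{1/3})$. By Chebyshev's inequality, both are within $L^{1/4}$ of their means with probability tending to one. Intersecting with $\mathcal A$ gives

$$\mathbb E[S_L^p\mathbf 1\{h_L\ge1\}]\ge\exp\Big(-L^{1/3}\Big(\frac12\int_0^1f'^2+\frac{pa}{1-\varepsilon}\int_0^1\frac1f+o(1)\Big)\Big).$$

Let $\varepsilon\downarrow0$ and use (4). $\square$

## C Mixing in the Branches

**Conventions** We fix $A\ge1$, assume $L\le n^A$, and take $n$ large. The positive constants $c$ and $K$ may depend on $A$ and may change from line to line.

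The *overlap* of two non-negative vectors is $\operatorname{ov}(u,v)=\sum_j\min(u_j,v_j)$. We use two standard facts about stochastic matrices (Seneta, 2006):

$$1-\tau(P)=\min_{i,k}\operatorname{ov}(Pe_i,Pe_k),\qquad\tau(PP')\le\tau(P)\tau(P').$$

**Lemma 2.** *There are an integer $m=\Theta(\log n)$ and an event $\mathcal G$ of probability at least $1-1/n$ on which the following hold for all blocks and all neurons $i,j,k$.*

- *(a) $\|h_l\|_\infty\le K\sqrt{(l+1)\log n}$ and $\|h_l\|_1\ge cn\sqrt{l+1}$, also for $l=0$.*
- *(b) $|W_l[i,j]|\le K\sqrt{\log n}$, $\ \sum_jW_l[i,j]^+\le n$, $\ c\|h_{l-1}\|_1\le N_{l,i}\le\|h_{l-1}\|_1$, and $\operatorname{ov}(Z_le_i,Z_le_k)\ge c$.*
- *(c) In any $m$ consecutive blocks, $\sum_l|g_{l,i}|\le m$, and at least $m/100$ of the blocks have both $g_{l,i}\ge1$ and $g_{l,k}\ge1$.*

**Proof** (a) For one neuron, let $G_l=g_1+\dots+g_l$. Then $1+G_l\le h_l\le2+2\max_{s\le l}|G_s|$. Gaussian tails give the first bound. Each neuron independently has $h_l\ge\sqrt{l+1}$ with probability at least $0.15$, so a Chernoff bound gives the second.

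(b) The first claim is a Gaussian tail bound. Condition on $h=h_{l-1}$ satisfying (a). Then

$$\|h\|_1^2/\|h\|_2^2\ge\|h\|_1/\|h\|_\infty\ge cn/\sqrt{\log n}.$$

The sum $\sum_j\min(W_l[i,j]^+,W_l[k,j]^+)h_j$ is a $\|h\|_2$-Lipschitz function of $W_l$. Its mean is a positive absolute constant times $\|h\|_1$. For $i=k$ the sum is $N_{l,i}$ and the constant is $1/\sqrt{2\pi}$. By Gaussian concentration, the sum is within a factor of two of its mean except with probability $2\exp(-cn/\sqrt{\log n})$. This bounds $N_{l,i}$, and dividing by $\max(N_{l,i},N_{l,k})$ bounds the overlap. The same argument with $h=(1,\dots,1)$ bounds the row sums.

(c) We have $\mathbb E|g|<0.8$ and $\mathbb P(g\ge1)^2>0.025$. So each claim fails with probability exponentially small in $m$.

There are polynomially many claims in total. A union bound finishes the proof if $K$ and $m/\log n$ are large enough. $\square$

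**Decomposition of the chain** Telescoping the identity $C_{l-1,L}=D_lC_{l,L}+Z_l(I-D_l)C_{l,L}$ gives

$$C_L=\operatorname{diag}(S_L)+R,\qquad R=\sum_{l=1}^L\operatorname{diag}(S_{l-1})Z_l(I-D_l)C_{l,L}.$$

On $\mathcal G$, all entries of $Z_l$ are at most $K\log n/n$. The columns of $(I-D_l)C_{l,L}$ sum to at most one. Hence

$$0\le R[j,i]\le\rho:=KL\log n/n,\qquad1\le\sigma_1(C_L)^2\le1+n\rho. \tag{5}$$

The lower bound on $\sigma_1$ holds because $C_L$ is stochastic. For the upper bound, recall that the squared operator norm is at most the largest absolute column sum times the largest absolute row sum.

**Lemma 3.** *If $L\ge L_*$, then $\tau(C_L)\le\exp(-c\sqrt{L/\log n})$ on $\mathcal G$.*

**Proof** We sort the relevance of neuron $i$ by the block at which it first enters a branch:

$$C_{s,t}e_i=S_{s,t}(i)\,e_i+\sum_{l=s+1}^tS_{l,t}(i)(1-d_{l,i})\,C_{s,l-1}Z_le_i . \tag{6}$$

The scalar coefficients on the right sum to one.

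Fix $s\ge L/2$ with $s+2m\le L$. Call neuron $j$ *tall* if $h_{s,j}\ge4m$, and *short* otherwise. By Lemma 2(c), between $s$ and $s+2m$ a tall neuron stays at or above $2m$ and a short one stays below $6m$. Since $d_{l,j}\ge\exp(-|g_{l,j}|/h_{l-1,j})$, the shares of a tall neuron over any part of this range have product at least $1/e$.

**(1)** *Every column of $C_{s+m,s+2m}$ has mass at least $c$ on tall neurons.* This is clear for the column of a tall neuron. For a short neuron $i$, Lemma 2(c) gives

$$S_{s+m,s+2m}(i)\le\big(1+\tfrac1{6m}\big)^{-m/100}\le e^{-1/700}.$$

For $l$ in this range, the mass of $Z_le_i$ on short neurons is at most $6mn/N_{l,i}\le Km/\sqrt L\le\frac12$. So $C_{s+m,l-1}Z_le_i$ has mass at least $1/(2e)$ on tall neurons. The claim follows from (6).

**(2)** *The columns of $C_{s,s+m}$ at two tall neurons $i,k$ have overlap at least $cm/\sqrt{L\log n}$.* Consider the blocks $l\in(s,s+m]$ with $g_{l,i},g_{l,k}\ge1$. There are at least $m/100$ of them. By Lemma 2(a), both $1-d_{l,i}$ and $1-d_{l,k}$ are at least $c/\sqrt{L\log n}$ there. By (6), both columns dominate the vector

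$$\frac{c}{\sqrt{L\log n}}\sum_lC_{s,l-1}\min(Z_le_i,Z_le_k),$$

where the minimum is entrywise and the sum runs over these blocks. Each summand has mass at least $c$.

**(3)** For probability vectors $u,v$ and stochastic $P$, we have $\operatorname{ov}(Pu,Pv)\ge\sum_{i,k}u_iv_k\operatorname{ov}(Pe_i,Pe_k)$. Steps (1) and (2) therefore give

$$\tau(C_{s,s+2m})\le1-cm/\sqrt{L\log n}.$$

There are at least $L/(5m)$ disjoint ranges of this kind, and $\tau$ is submultiplicative. $\square$

## D Proofs of Theorems 2 and 3

We take $A=1$. In both theorems $L=O(\log^3n)$, so $n\rho=O(\log^4n)$.

**Proof of Theorem 2** **(1)** We first reduce to the diagonal term. Let $\mu=h_L/\|h_L\|_1$. On $\mathcal G$, we have $\|\mu\|_2^2\le\|\mu\|_\infty\le K\sqrt{\log n}/n$.

Put $\tilde r=\sqrt{2\pi}\,w^+\odot\mu$, and define $\tilde r'$ likewise. Then $\|r-\tilde r\|_1=|1-\|\tilde r\|_1|$. Given the blocks, this has mean $O(\|\mu\|_2)$.

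Next, $\tilde r-\tilde r'=\mu\odot\chi$, where the $\chi_j=\sqrt{2\pi}\,([w_j]^+-[w_j']^+)$ are independent and centered. Bounding each coordinate by its standard deviation and using (5), the conditional mean of $\|R(\mu\odot\chi)\|_1$ is $O(n\rho\|\mu\|_2)$. Since $C_L$ does not increase $\ell_1$ norms, with high probability

$$\Big|\,\|C_L(r-r')\|_1-X\Big|\le n^{-0.49},\qquad X=\frac{\sum_jS_L(j)\,h_{L,j}\,|\chi_j|}{\|h_L\|_1}. \tag{7}$$

**(2)** We bound $X$ from above. Fix $0<\varepsilon<\frac12$. By Hölder's inequality, $S_L\le1$ and $h_{L,j}\le2+\sum_l|g_{l,j}|$,

$$\mathbb E[S_L(j)h_{L,j}]\le K_\varepsilon L\,(\mathbb ES_L(j))^{1-\varepsilon}.$$

On $\mathcal G$ the denominator of $X$ is at least $cn$. Lemma 1 and Markov's inequality give $X\le\exp(-(1-2\varepsilon)\kappa L^{1/3})$ with high probability.

**(3)** We bound $X$ from below. By Markov's inequality, its denominator is at most $nL^2$ with high probability. Its numerator is at least

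$$\sum_jS_L(j)\,\mathbf 1\{h_{L,j}\ge1\}\min(|\chi_j|,1).$$

The terms are independent and lie in $[0,1]$, so the variance of this sum is at most its mean. By Lemma 1, the mean is $n\exp(-(\kappa+o(1))L^{1/3})$. It tends to infinity, because

$$\kappa L^{1/3}\le12^{-1/3}\log n<0.44\log n.$$

So the sum is at least half its mean with high probability. Thus $X=\exp(-(\kappa+o(1))L^{1/3})\ge n^{-0.45}$, and the error in (7) is negligible. $\square$

**Proof of Theorem 3** Let $V=\sum_jS_L(j)^2$. Lemma 1 with $p=2$ gives $\mathbb EV=n^{1-\gamma^{1/3}+o(1)}$.

**(1)** Let $\gamma<1$. Since $\operatorname{Var}V\le\mathbb EV\to\infty$, we have $V/\mathbb EV\to1$ in probability. By (5), on $\mathcal G$,

$$V\le\|C_L\|_F^2\le2V+2(n\rho)^2\qquad\text{and}\qquad\sigma_1^2=n^{o(1)}.$$

This gives the stable rank.

**(2)** Let $\gamma>1$. Let $E$ be the matrix obtained from $C_L$ by subtracting its mean column from every column. Then $C_L-E$ has rank one, and $\|Ee_i\|_1\le2\tau(C_L)$. By (5), on $\mathcal G$ we also have $|E[j,i]|\le S_L(j)\mathbf 1\{i=j\}+2\rho$. The Eckart–Young theorem and $\sigma_1\ge1$ give

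$$\operatorname{sr}(C_L)-1\le\|E\|_F^2\le2V+8n\rho^2+4n\rho\,\tau(C_L).$$

With high probability each term is at most a negative power of $n$. For the first term use Markov's inequality, and for the last use Lemma 3.

**(3)** Let $\alpha_k=\sigma_k^2/\|C_L\|_F^2$. By rotation invariance, the CSC has the law of

$$\Big|\sum_k\alpha_kv_kv_k'\Big|\Big/\Big(\sum_k\alpha_kv_k^2\cdot\sum_k\alpha_k(v_k')^2\Big)^{1/2}.$$

Given $C_L$, the three sums have means $0,1,1$ and variances at most $2\sum_k\alpha_k^2\le2/\operatorname{sr}(C_L)$. So the CSC tends to 0 when the stable rank diverges. When the stable rank tends to one, $\alpha_1\to1$ and the terms with $k\ge2$ vanish in probability. The CSC then tends to 1. $\square$

## E Convergence Speed

We now prove Theorem 4.

**Upper bound** Let $E$ be as in Appendix D. On $\mathcal G$, its absolute column sums are at most $2\tau(C_L)$, and its absolute row sums are at most $2(1+n\rho)$. Hence

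$$\sigma_2/\sigma_1\le\sigma_2\le\|E\|_{\mathrm{op}}\le2\sqrt{\tau(C_L)(1+n\rho)}.$$

For $L\ge L_*$, we have $\log(1+n\rho)=O(\log L)$ and $\sqrt{L/\log n}\ge cL^{1/3}$. Lemma 3 therefore gives the upper bound.

**Lower bound** Let $f_t=e_1^TC_t$ be the first row of the chain. Its oscillation over the neurons with activation at least one is

$$\omega_t=\max\{f_t[j]-f_t[j']:\ h_{t,j}\ge1,\ h_{t,j'}\ge1\},$$

with $\omega_t=0$ if there are no such neurons. Since $C_0=I$, we have $\omega_0=1$.

**Proof sketch** (1) We cut the network into $O(\sqrt L/\log^{3/2}n)$ windows. (2) In each window, many neurons keep a large shortcut share. (3) The first block of the window prevents cancellation, so the oscillation loses only a power of $n$ per window. (4) The oscillation bounds $\sigma_2$ from below.

**Proof** **(1)** The first window starts at $s=0$. A window that starts at $s$ ends at $t=\min(L,s+1+T_s)$, and the next one starts at $t$. Here

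$$T_0=\Big\lfloor\frac{\log^3n}{(20\kappa)^3}\Big\rfloor,\qquad T_s=\Big\lfloor\frac{\sqrt s\,\log^{3/2}n}{64}\Big\rfloor\quad(s>0).$$

Note that $1+T_0\le L_*$. Every later window has $s\ge c\log^3n$, and so $T_s=O(s)$. Unless it is the last window, it satisfies $\sqrt t-\sqrt s\ge c\log^{3/2}n$. Since $L\ge L_*$, the number of windows is

$$J\le K\sqrt L/\log^{3/2}n.$$

**(2)** Fix a window and write $l=s+1$. Suppose $\omega_s>0$, and let $(j,j')$ be the first pair attaining it. This pair depends only on $W_1,\dots,W_s$. Call neuron $i$ a *carrier* if

$$g_{l,i}\ge1,\quad W_l[i,j]>0,\quad W_l[i,j']>0,\quad S_{l,t}(i)\ge n^{-1/16},\quad h_{t,i}\ge1 .$$

We claim that there are at least $\sqrt n$ carriers, except with probability $e^{-\sqrt n}$.

Call $i$ a *candidate* if $h_{s,i}\ge H:=\frac12\sqrt{s\log n}$. For $s=0$ every neuron is a candidate. For $s>0$, the neurons are candidates independently, each with probability at least $\mathbb P(g\ge\frac12\sqrt{\log n})=n^{-1/8-o(1)}$. By a Chernoff bound, there are at least $n^{5/6}$ candidates, except with probability $\frac12e^{-\sqrt n}$.

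Condition on $W_1,\dots,W_s$ and take a candidate $i$. Since $h_s\ge0$, the first three conditions are increasing events in row $i$ of $W_l$. Increasing events of independent variables are positively correlated (Harris' inequality). So the three hold together with probability at least $\frac14\mathbb P(g\ge1)>\frac1{30}$.

Given any such row, the last two conditions hold together with probability at least $n^{-1/16}$:

- If $s=0$, then $h_{l,i}\ge1$. Shares and activations are non-decreasing in the starting value. Lemma 1 with $p=1$ gives $\mathbb E[S_{l,t}(i)\mathbf 1\{h_{t,i}\ge1\}]\ge n^{-1/20-o(1)}\ge2n^{-1/16}$. The bound follows because $S_{l,t}\le1$.
- If $s>0$, then $h_{l,i}\ge H$. By Kolmogorov's inequality, the neuron stays at or above $H/2\ge1$ until $t$ with probability at least $1-4T_s/H^2=1-o(1)$. By the law of large numbers, its absolute branch outputs in $(l,t]$ sum to at most $T_s$ with probability $1-o(1)$. On these events, $S_{l,t}(i)\ge e^{-2T_s/H}\ge n^{-1/16}$.

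Under our conditioning, whether $i$ is a carrier depends only on row $i$ of $W_l$ and on the later branch outputs of neuron $i$. These are independent across neurons. The expected number of carriers is at least $n^{5/6-1/16}/30$, and a second Chernoff bound proves the claim.

Now take any carrier $k$. Column $k$ of $C_{l,t}$ sums to one, so some carrier $i$ has $C_{l,t}[i,k]\le n^{-1/2}$. As $C_{l,t}[i,i]\ge n^{-1/16}$, this pair satisfies

$$u_i\ge n^{-1/2},\qquad\text{where }u=C_{l,t}(e_i-e_k). \tag{8}$$

**(3)** Fix an arbitrary pair $(i,k)$ and define $u$ by the same formula. Then $f_t[i]-f_t[k]=f_sB_lu$. The unit vector

$$\nu=\frac{h_{s,j'}\,e_j-h_{s,j}\,e_{j'}}{\sqrt{h_{s,j}^2+h_{s,j'}^2}}$$

depends only on $W_1,\dots,W_s$ and is orthogonal to $h_s$. Let $\zeta$ be the component of row $i$ of $W_l$ along $\nu$. Condition on the component of this row orthogonal to $\nu$, on the other rows, and on all other weight matrices. Then $\zeta$ is standard Gaussian.

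Changing $\zeta$ leaves the whole forward pass unchanged. So it changes neither $f_s$ nor $u$, and in $B_l$ it changes only column $i$. Let $\mathcal I$ be the interval of values of $\zeta$ for which $W_l[i,j]$ and $W_l[i,j']$ are both positive. On $\mathcal I$, the denominator $N_{l,i}$ is constant, again because $\nu\perp h_s$. Hence $f_sB_lu$ is affine in $\zeta$ on $\mathcal I$, with slope

$$\beta=\frac{u_i\,(1-d_{l,i})\,\omega_s}{N_{l,i}}\cdot\frac{h_{s,j}\,h_{s,j'}}{\sqrt{h_{s,j}^2+h_{s,j'}^2}}.$$

The Gaussian density is less than $\frac12$. Therefore

$$\mathbb P\Big(\omega_s>0,\ \ \zeta\in\mathcal I,\ \ \beta\ge n^{-A-2}\omega_s,\ \ |f_sB_lu|<n^{-2A-6}\omega_s\Big)\le n^{-A-4}. \tag{9}$$

There are at most $n^2$ pairs and $n^A$ windows. So with high probability $\mathcal G$ holds, none of the events in (9) occurs, and every window with $\omega_s>0$ has at least $\sqrt n$ carriers. We work on this event.

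In a window with $\omega_s>0$, take the carriers $i,k$ from (8). Then $\zeta\in\mathcal I$. Moreover, $1-d_{l,i}\ge1/(1+\|h_s\|_\infty)$, $N_{l,i}\le n\|h_s\|_\infty$, and the last factor of $\beta$ is at least $1/\sqrt2$. By Lemma 2(a),

$$\beta\ge\frac{c\,\omega_s}{n^{3/2}L\log n}\ge n^{-A-2}\omega_s .$$

Since the event in (9) does not occur, $|f_t[i]-f_t[k]|\ge n^{-2A-6}\omega_s$. Both carriers have activation at least one at $t$, so $\omega_t\ge n^{-2A-6}\omega_s$. Induction over the windows gives

$$\omega_L\ge n^{-(2A+6)J}\ge\exp\big(-K\sqrt{L/\log n}\big).$$

**(4)** Let $(j,j')$ attain $\omega_L$, and let $\mathbf 1$ be the all-ones vector. Because $\mathbf 1^TC_L=\mathbf 1^T$, the $2\times2$ matrix $(\mathbf 1,e_1)^TC_L\,(e_j,e_{j'})$ has determinant $\pm\omega_L$. The absolute value of this determinant is at most $\sqrt n\,\sigma_1\sigma_2$. Also $\sigma_1^2\le\|C_L\|_F^2\le n$. Therefore

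$$\sigma_2/\sigma_1\ge n^{-3/2}\omega_L .$$

For $L\ge L_*$ we have $\log n\le K\sqrt{L/\log n}$, so the factor $n^{-3/2}$ changes only the constant in the exponent. $\square$
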